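# Hybrid principal components from one measurement per curve under independent non-Gaussian scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis of hybrid functional and vector data is estimated from within-curve covariances, which require at least two measurements of a curve. We show that the vector part can replace the second measurement. Suppose that the scores, possibly infinitely many, are independent and sub-Gaussian. Then a non-Gaussian component is a weighted mean of the data, provided that it is *isolated*, as it is when its vector loading is nonzero and no other nonzero loading is parallel to it. The weight is built from a complex zero of the moment generating function of the vector part. We observe each curve once, with noise, at an independent time with known density. Under quantitative isolation, eigenvalue gaps and Hölder smoothness $\beta$, we estimate a fixed number of leading components with mean squared error $O(n^{-2\beta/(2\beta+1)})$, and their eigenvalues with mean squared error $O(n^{-1})$ if $\beta\ge1/4$. No fixed number of further measurements improves these rates, and they hold even though the covariance operator may be unidentified. Finally, suppose that the non-Gaussian components have nonzero, pairwise nonparallel loadings. They then remain identified when the measurement times depend on the whole latent trajectory through an unknown log-linear rate. If all scores are also bounded, the entire distribution of the hybrid object is identified.

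**KEYWORDS:** cross-sectional data, functional data analysis, identifiability, informative observation times, minimax rate, multiple data modalities, principal component analysis

## 1 | INTRODUCTION

Functional data analysis regards each subject's trajectory as a random function, and functional principal component analysis (FPCA) describes the main ways in which these functions vary. When each curve is seen at only a few times, the usual approach pools products of within-subject measurements to estimate the covariance function [1]. Its theory was developed by Hall et al [2] and Li and Hsing [3], and recent work gives minimax results from sparse to dense designs [4]. Curves observed only on short fragments can be handled under conditions that allow the covariance to be extrapolated [5,6].

FPCA has been extended to several curves per subject [7] and to curves accompanied by a vector [8]. Jang [9] formulated the latter problem in a product Hilbert space, under the name HFV-PCA. His estimator combines an FPCA of the curves with a classical PCA of the vectors. A regularized version has since been proposed [10]. The premise of this work is that a joint analysis uses information that separate analyses lose.

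In this article we ask how far that premise goes. Many studies record a vector for every subject but can measure the trajectory only once, because the measurement is destructive or invasive, or because the study is cross-sectional. There are then no within-subject products to pool, and the first step of Jang's estimator cannot be carried out. Can the vector part make the hybrid principal components (PCs) recoverable nonetheless?

Existing tools give partial answers. If the curves lie in the span of a known finite basis, moments of their coefficients can sometimes be identified from fewer measurements than coefficients [11]. In PCA, however, the basis is the unknown. The closest results concern overcomplete independent component analysis. For finitely many independent non-Gaussian sources, the mixing directions are identified even when sources outnumber sensors [12,13], and they can be computed from derivatives of the log characteristic function [14,15,16]. Applied to the vector together with the curve value at one time, this theory gives identification in noise-free models of finite rank. The order of the derivatives in those algorithms must grow with the number of sources, so they do not extend to a process of infinite rank.

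We show that, for independent sub-Gaussian scores, each isolated non-Gaussian hybrid PC is a *weighted mean* of the data (Theorem 1). The weight depends on the vector part only. It cancels all other components exactly, however many there are. Estimating a PC thereby becomes a problem of estimating a mean function, for which one measurement per curve is enough. This has three consequences.

1. Isolated non-Gaussian components are identified, with their eigenvalues and score distributions, in finite or infinite rank (Theorem 2). Gaussian components in general are not (Theorem 3).
2. Under the regularity conditions of Section 2.5, one measurement per curve attains the rates that are optimal with any fixed number of measurements (Theorems 4 and 5).
3. With nonzero, nonparallel loadings, the components can still be recovered when the measurement rate depends log-linearly on the unobserved trajectory (Theorems 6 and 7). Existing FPCA methods for informative times [17,18,19] use repeated measurements.

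The ingredients have precedents. Logarithmic derivatives of characteristic functions underlie Kotlarski's lemma [20] and the algorithms cited above, which also exploit the fact that exponential tilting preserves independence. Lane and Bates [21] used the zeros of a transform to separate convolution factors in image processing. The step taken here is to compute residues, at those zeros, of the transformed regression of the curve on the vector.

Section 2 presents the model, the identification results, the estimators and their rates. Section 3 works out an example, and Section 4 concludes. All proofs are in the Appendix.

## 2 | METHODS

### 2.1 | Review of HFV-PCA and the sampling model

Let $Z=(Y,X)$ be a square-integrable random element of $\mathcal H=L^2[0,1]\times\mathbb R^p$, with the sum of the two usual inner products. Any weight on the vector part is absorbed into $X$. The hybrid PC decomposition [9] is

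$$Z=\mu+\sum_m\rho_m\xi_m,\qquad \mu=(\mu_y,\mu_x),\quad \xi_m=(\psi_m,\theta_m).\tag{1}$$

The $\xi_m$ are orthonormal eigenvectors of the covariance operator $\mathcal K$. The scores $\rho_m$ are centered, with positive variances $\lambda_1\ge\lambda_2\ge\cdots$, and the sum may be finite or infinite. We call $\theta_m$ the *loading* of component $m$. We take $Y$ to be jointly measurable and mean-square continuous. The $\psi_m$ are then continuous, and $Y(t)=\mu_y(t)+\sum_m\rho_m\psi_m(t)$ in mean square for every $t$.

The data are $n$ independent copies of

$$(X,T,W),\qquad W=Y(T)+\epsilon.\tag{2}$$

Here $T$ is independent of $Z$ and has a positive density $f$, $E(\epsilon\mid Z,T)=0$, and $EW^2<\infty$. The error distribution is unknown and may depend on $Z$ and $T$.

Write $\varphi_m(z)=Ee^{z\rho_m}$ for $z\in\mathbb C$. Our structural assumption is the following.

**(A)** The scores are independent, and for some $B$ we have $\varphi_m(u)\le\exp(B\lambda_mu^2/2)$ for all $m$ and all real $u$.

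Under (A), $\varphi_m$ is entire, and it has a zero exactly when $\rho_m$ is not Gaussian (Lemma 1 in the Appendix).

### 2.2 | Hybrid PCs as weighted means

For a unit vector $a\in\mathbb R^p$, put

$$U=a^TX,\qquad \alpha_m=a^T\theta_m,\qquad F_a(z)=Ee^{zU}.$$

The function $F_a$ is determined by the vector data. For an open disc $D\subset\mathbb C$, we abbreviate $(2\pi i)^{-1}\int_{\partial D}$ to $\oint_D$. Zeros are counted with multiplicity.

**Theorem 1.** *Assume (A). Let $D$ contain $k\ge1$ zeros of $F_a$, with none on $\partial D$. Let $k_l$ be the number of zeros of $z\mapsto\varphi_l(\alpha_lz)$ in $D$, and define*

$$\pi_l=\frac{k_l}{k},\qquad w(u)=\operatorname{Re}\frac1k\oint_D\frac{e^{zu}}{F_a(z)}\,dz.$$

*Then $\sum_l\pi_l=1$, and*

$$g:=E\{w(U)Z\}=\sum_{l:\,k_l>0}\pi_l\frac{\xi_l}{\alpha_l},\qquad \ell:=\langle\operatorname{Cov}(U,Z),g\rangle=\sum_l\pi_l\lambda_l.\tag{3}$$

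We call the pair $(a,D)$ *pure for $m$* if $\pi_m=1$. In that case

$$\xi_m=\pm g/\|g\|,\qquad\lambda_m=\ell.$$

Both quantities are available under design (2). The functional part of $g$ is $E\{w(U)W\mid T=t\}$, and that of $\operatorname{Cov}(U,Z)$ is $\operatorname{Cov}(U,W\mid T=t)$.

### 2.3 | Identifiability

We say that component $m$ is *isolated* if $\theta_m\ne0$ and $\varphi_m$ has a zero $\zeta_0$ such that $\varphi_l(c\zeta_0)\ne0$ whenever $l\ne m$ and $\theta_l=c\theta_m$.

A non-Gaussian component with a nonzero loading is isolated if no other nonzero loading is parallel to it. A single covariate can also suffice. When $p=1$, such a component is isolated unless some ratio $\theta_l/\theta_m$ falls in a countable set determined by the score distributions.

**Theorem 2.** *Consider two models satisfying (A), in each of which every non-Gaussian component is isolated. Suppose that they give the same distribution of $(X,T,W)$. Then they have the same mean and, up to order and signs, the same non-Gaussian hybrid PCs, with the same eigenvalues and score distributions. If neither has a Gaussian score, they give the same distribution of $Z$.*

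The next result shows how identification fails for Gaussian scores, without isolation, and without independence.

**Theorem 3.**

*(a) Assume (A), with finitely many non-Gaussian scores, and let $\epsilon\sim N(0,\sigma^2)$ be independent of $(Z,T)$, with $\sigma>0$. Suppose that $\rho_m$ is Gaussian, $\theta_m\ne0$, and $\psi_m$ is outside the span of the functional parts of the non-Gaussian components. Then another model satisfying (A) has the same non-Gaussian components and the same distribution of $(X,T,W)$, but does not have $\xi_m$ as a PC.*

*(b) There are two noise-free models of rank two, with independent bounded scores and nonzero parallel loadings, that give the same distribution of $(X,T,W)$ but different PCs and eigenvalues.*

*(c) There are two noise-free models with bounded dependent scores and $\theta_1\ne0$ that give the same distribution of $(X,T,W)$ but different first PCs and first eigenvalues.*

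### 2.4 | Estimation

Fix a smoothness level $\beta>0$. Let $\Pi_d$ be the orthogonal projection onto piecewise polynomials of degree less than $\lceil\beta\rceil$ on $d$ equal cells of $[0,1]$. We write $\Pi_d(s,t)$ for its kernel and let it act as the identity on $\mathbb R^p$. For known $f$, subject $i$ is represented by

$$Z_i^{[d]}=\big(W_i\,\Pi_d(T_i,\cdot)/f(T_i),\;X_i\big)\in\mathcal H.$$

The procedure uses a finite collection $\mathcal D$ of pairs $(a,D)$, thresholds $\tau,\tau_0>0$, and a coarse resolution $d_0$.

1. For each pair in $\mathcal D$, compute $\hat F_a(z)=n^{-1}\sum_ie^{zU_i}$. Retain the pair if $|\hat F_a|\ge\tau$ on $\partial D$ and $\hat F_a$ has $\hat k\ge1$ zeros in $D$.

2. For each retained pair, define $\hat w$ as in Theorem 1, using $\hat F_a$ and $\hat k$. Compute
$$\hat g^{[d]}=\frac1n\sum_i\hat w(U_i)Z_i^{[d]},\qquad \hat\ell=\frac1{n(n-1)}\sum_{i\ne j}(U_i-\bar U)\,\hat w(U_j)\,\langle Z_i^{[n]},Z_j^{[n]}\rangle.$$

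3. For $m=1,\dots,M$ in turn, consider the retained pairs that satisfy $|\langle\hat g^{[d_0]},\hat g_j^{[d_0]}\rangle|\le\tau_0$ for all $j<m$. Select one with the largest $\hat\ell$, and denote its statistics by $\hat g_m^{[d]}$ and $\hat\ell_m$.

4. With $d_n=\lceil n^{1/(2\beta+1)}\rceil$, set $\hat\xi_m=\hat g_m^{[d_n]}/\|\hat g_m^{[d_n]}\|$. Let $\hat\lambda_m$ be $\hat\ell_m$ truncated to $[0,B]$.

If a step cannot be carried out, the output is a fixed unit vector and the eigenvalue zero. The procedure does not need to know the rank of $Z$, or which zeros belong to which component.

Scores can be predicted as well. The best linear predictor of $\rho_m$ from a subject's data involves only $\mu$, $\lambda_m\xi_m$ and the observable covariance matrix of $(W,X)$ given $T$.

### 2.5 | Asymptotic results

Fix $M,p,\beta,B,R$ and $\delta\in(0,1]$. Let $\mathcal P$ be the class of models (1)–(2) that satisfy the following conditions.

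- **R1.** Assumption (A) holds, and $E\|Z\|^2\le B$.
- **R2.** The density $f$ is known, $f\ge1/B$, and $E(W^4\mid T)\le B$.
- **R3.** $\lambda_m-\lambda_{m+1}\ge\delta$ for $m\le M$, where eigenvalues beyond the rank are zero.
- **R4.** The functions $\psi_1,\dots,\psi_M$ and $\operatorname{Cov}\{Y(\cdot),X_r\}$, $r\le p$, have $\beta$-Hölder norm at most $B$.
- **R5.** For each $m\le M$, there are a unit vector $a$ and a point $|\zeta|\le R$ such that $\varphi_m(\alpha_m\zeta)=0$, while $\varphi_l(\alpha_lz)\ne0$ for all $l\ne m$ and $|z-\zeta|\le\delta$.

R3 is the usual eigenvalue gap condition. R4 imposes no smoothness on the covariance surface of $Y$. R5 is a quantitative form of isolation, required of the first $M$ components only. Later components may be Gaussian or have zero loadings.

**Theorem 4.** *There are $\mathcal D,\tau,\tau_0,d_0$ and $C$, depending only on the constants that define $\mathcal P$, such that for all $n\ge2$ and $m\le M$,*

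$$\sup_{\mathcal P}E\min_\pm\|\hat\xi_m\pm\xi_m\|^2\le Cn^{-2\beta/(2\beta+1)},\qquad \sup_{\mathcal P}E(\hat\lambda_m-\lambda_m)^2\le C(n^{-1}+n^{-4\beta}).$$

*For a sufficiently large $L=L(B,R)$, the same bounds hold if independence is required only among $\rho_1,\dots,\rho_L$ and the sequence $(\rho_l)_{l>L}$ taken as a whole. In that case we assume that every linear combination $V$ of the scores satisfies $Ee^{uV}\le\exp\{B\operatorname{Var}(V)u^2/2\}$.*

These bounds cannot be obtained from a consistent estimate of $\mathcal K$, because $\mathcal K$ need not be identified in $\mathcal P$. For example, take a rank-one model with constant $\psi_1$. Add to $Y$ a small multiple of $V_1\cos2\pi jt+V_2\sin2\pi jt$, with independent standard Gaussian $V_1,V_2$. The data have the same distribution for every integer $j\ge1$.

When $p\ge2$, R5 follows from conditions that do not mention zeros, such as nonzero skewness or excess kurtosis together with nonparallel loadings.

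**Proposition 1.** *Let $p\ge2$ and assume R1. Given $q\ge3$ and $\delta_0>0$, there are $R$ and $L$, depending only on $B,q,\delta_0$, with the following property. Suppose that for some $\delta_1>0$ and each $m\le M$:*

- *some cumulant of $\rho_m$ of order between $3$ and $q$ has absolute value at least $\delta_0$;*
- *$\|\theta_m\|\ge\delta_0$;*
- *$\operatorname{dist}(\theta_l,\mathbb R\theta_m)\ge\delta_1\|\theta_l\|$ for all $l\le L$ with $l\ne m$.*

*Then R5 holds, with $\delta$ depending only on $B,q,\delta_0,\delta_1,p$.*

The rates in Theorem 4 are those familiar from sparse FPCA with repeated measurements [2]. A standard argument shows that repeated measurements cannot improve them in the present class either.

**Theorem 5.** *Let $M=1$, $B\ge10$, $R\ge3$ and $\delta\le1/2$. Suppose that each curve is measured at a fixed number $N\ge1$ of independent uniform times, with independent $N(0,1)$ errors. Over the distributions of $Z$ allowed in $\mathcal P$, the minimax risks for the two losses in Theorem 4 are at least $c(nN)^{-2\beta/(2\beta+1)}$ and $c/n$, respectively, where $c>0$ depends only on $\beta$.*

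### 2.6 | Outcome-dependent measurement times

In this section the $\xi_m$ in (1) need not be orthogonal. They may be any unit vectors, provided that $\sum_m\lambda_m<\infty$ and the expansion holds in mean square at every $t$. The assumptions are therefore not tied to a particular weighting of the functional and vector parts.

The vector $X$ is recorded for every subject. The curve is measured at a random number $N\ge0$ of times $T_j$, giving $W_j=Y(T_j)+\epsilon_j$. The errors have mean zero given $Z$ and the times, and $E\sum_jW_j^2<\infty$. We assume the following.

- **V1.** For every nonnegative measurable $h$,
$$E\Big\{\sum_jh(T_j)\,\Big|\,Z\Big\}=\int_0^1h(t)\,r_0(t)\,e^{\langle\gamma_t,Z\rangle}\,dt,$$
where $r_0>0$ and $t\mapsto\gamma_t\in\mathcal H$ are unknown and continuous.
- **V2.** The loadings of the non-Gaussian components are nonzero and pairwise nonparallel.

Under V1, the rate may depend on the whole trajectory, including parts that are never observed. Only the first-order rate is modeled, so designs with $N\le1$ are included whenever the total rate is at most one. Define

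$$\Phi_t(z)=r_0(t)\,Ee^{zU+\langle\gamma_t,Z\rangle},\qquad \Gamma_t(z)=r_0(t)\,E\{Y(t)e^{zU+\langle\gamma_t,Z\rangle}\}.$$

These are the continuous densities in $t$ of the observable measures $E\sum_je^{zU}\delta_{T_j}$ and $E\sum_jW_je^{zU}\delta_{T_j}$. Outcome dependence moves the zeros of each component horizontally in the complex plane. Their imaginary parts do not change, and so serve as labels.

**Theorem 6.** *Assume (A), V1 and V2. For almost every unit vector $a$, the following statements hold.*

*(a) Each zero $\zeta$ of $F_a$ is a zero of $\varphi_m(\alpha_m\,\cdot)$ for exactly one $m$, and every non-Gaussian component arises in this way. For every $t$, the function $\Phi_t$ has a zero on the line $\operatorname{Im}z=\operatorname{Im}\zeta$. At any such zero $z_0$, of order $k$,*

$$\frac1k\operatorname*{Res}_{z=z_0}\frac{\Gamma_t(z)}{\Phi_t(z)}=\frac{\psi_m(t)}{\alpha_m}.\tag{4}$$

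*Consequently, among models satisfying these assumptions, the non-Gaussian $\xi_m$ are identified up to order and signs.*

*(b) Among such models in which every score is bounded, the entire distribution of $Z$ is identified. In particular, so is its HFV-PCA for every weighting of the vector part.*

To estimate a component, fix such an $a$ and a zero $\zeta$. Let $\hat\zeta$ be a consistent estimator of $\zeta$. By Hurwitz's theorem, the zeros of $\hat F_a$ supply such estimators. Put

$$\hat\Phi_t(z)=\frac1n\sum_{i,j}\Pi_{d_n}(T_{ij},t)e^{zU_i},\qquad\hat\Gamma_t(z)=\frac1n\sum_{i,j}\Pi_{d_n}(T_{ij},t)W_{ij}e^{zU_i},$$

and consider the window $\hat\Omega=\{z:|\operatorname{Re}z|\le R,\ |\operatorname{Im}(z-\hat\zeta)|\le\delta\}$.

1. For each $t$, consider the discs in $\hat\Omega$ with rational center and radius that contain a zero of $\hat\Phi_t$. Choose the first, in a fixed enumeration, for which $\min_{\partial D}|\hat\Phi_t|$ is positive and at least half its supremum over these discs.
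2. Let $\hat b(t)=\operatorname{Re}\hat k^{-1}\oint_D\hat\Gamma_t/\hat\Phi_t$, truncated to $[-R,R]$, where $\hat k$ counts the zeros of $\hat\Phi_t$ in $D$. Set $\hat b(t)=0$ if no disc qualifies.
3. Obtain $\hat b_x\in\mathbb R^p$ in the same way from $\hat F_a$ and $n^{-1}\sum_iX_ie^{zU_i}$. Let $\tilde\xi$ be $(\hat b,\hat b_x)$ normalized to unit length.

**Theorem 7.** *Under the assumptions of Theorem 6, suppose that $r_0$, $t\mapsto\gamma_t\in\mathcal H$ and $t\mapsto Y(t)$ are $\beta$-Hölder, the last in mean square. Suppose also that $E\sum_{j:T_j\in I}N^2(1+W_j^4)\le B|I|$ for every interval $I$. Let $m$ be the component to which $\zeta$ belongs. For every sufficiently large $R$, and then every sufficiently small $\delta$, both depending on the model, $a$ and $\zeta$,*

$$\min_\pm\|\tilde\xi\pm\xi_m\|^2=O_p\big(n^{-2\beta/(2\beta+1)}\big).$$

Unlike Theorem 4, this result concerns a fixed model. It gives no rate for the eigenvalues.

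## 3 | AN EXAMPLE WITH TWO LATENT GROUPS

In Jang's renal study, the first hybrid score largely separates obstructed from unobstructed kidneys [9]. A simple model for a score driven by two groups is $\rho_1=\Delta S+G_0$, where $S$ is a fair random sign and $G_0$ is an independent centered Gaussian variable. Let $\mu=0$ and $\alpha_1\ne0$, and let all other scores be independent and Gaussian.

Then $U=bS+G$, with $b=\alpha_1\Delta$ and $G\sim N(0,s^2)$ for some $s$. Hence $F_a(z)=\cosh(bz)e^{s^2z^2/2}$. At the zero $i\pi/(2b)$, Theorem 1 gives, under design (2),

$$\frac{\psi_1(t)}{\alpha_1}=\frac{e^{\pi^2s^2/(8b^2)}}{b}\;E\Big\{W\sin\frac{\pi U}{2b}\,\Big|\,T=t\Big\}.$$

This can be checked directly. We have $\sin\{\pi U/(2b)\}=S\cos\{\pi G/(2b)\}$, and the factor $S$ removes every Gaussian term. A linear regression of $W$ on $U$ would instead return a multiple of the mixture $\sum_l\lambda_l\alpha_l\psi_l$.

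The example also shows the cost of weak group separation in the vector part. The exponential factor is about $1.4$, $3.4$ and $139$ when $s/|b|$ is $0.5$, $1$ and $2$, respectively.

## 4 | CONCLUSION

For independent sub-Gaussian scores, the vector part of a hybrid observation turns each isolated non-Gaussian PC into a weighted mean. Under R1–R5, one measurement per curve then gives the optimal sparse-design rate for the leading components, and for their eigenvalues when $\beta\ge1/4$. No finite-rank assumption or covariance estimate is needed. With nonzero, nonparallel loadings, the same identity accommodates log-linear dependence of the measurement times on the latent trajectory.

The results have limits. Independence and non-Gaussianity are substantive assumptions, as Theorem 3 shows. The constants can be very large for nearly Gaussian scores or weak loadings. The tuning parameters depend on constants of the model, and we have not studied finite-sample performance numerically. Data-driven tuning, heavy-tailed scores, and rates for eigenvalues under outcome-dependent timing remain open.

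## APPENDIX: PROOFS

We use the argument principle, Jensen's formula, and the theorems of Rouché, Montel and Hurwitz [22]. We also use two cases of Hadamard's factorization theorem [22, Chapter XI] for an entire function $h$.

- **(H1)** If $|h(z)|\le Ce^{C|z|^2}$ and $h$ has no zeros, then $h$ is the exponential of a polynomial of degree at most two.
- **(H2)** If $|h(z)|\le Ce^{C|z|}$, $h(0)=1$ and $h'(0)=0$, then $h(z)=\prod_\zeta(1-z/\zeta)e^{z/\zeta}$, the product being over its zeros.

By (A) and Fatou's lemma,

$$Ee^{\langle h,Z-\mu\rangle}\le\exp\Big(\tfrac12B\|h\|^2\sum_l\lambda_l\Big),\qquad h\in\mathcal H.\tag{5}$$

The same bound holds with any set of terms omitted from (1). Hence all the transforms below are entire.

### A.1 | Two lemmas and the proof of Theorem 1

Neither lemma uses orthogonality of the $\xi_l$.

**Lemma 1.** *Let $V$ be centered with variance $v>0$, and suppose that $Ee^{uV}\le e^{Bvu^2/2}$ for real $u$. Then $\varphi(z)=Ee^{zV}$ has no real zero, and no zero with $|z|\le c_Bv^{-1/2}$, where $c_B>0$ depends only on $B$. It has a zero if and only if $V$ is not Gaussian.*

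*Proof.* The function is positive on the real line. By the Cauchy–Schwarz inequality,

$$|\varphi(z)-1|\le|z|\,E\big(|V|e^{|z||V|}\big)\le\sqrt{2v}\,|z|\,e^{Bv|z|^2},$$

which is less than one when $\sqrt v|z|$ is small. Finally, $|\varphi(z)|\le e^{Bv|z|^2/2}$. By (H1), $\varphi$ is zero-free exactly when $V$ is Gaussian. ∎

**Lemma 2.** *Assume (A). Let $\gamma\in\mathcal H$, $\gamma_l=\langle\gamma,\xi_l\rangle$ and $\Phi(z)=Ee^{zU+\langle\gamma,Z\rangle}$. Suppose that $\Phi$ has $k$ zeros in $D$ and none on $\partial D$. Let $k_l$ count the zeros of $\varphi_l(\alpha_lz+\gamma_l)$ in $D$. Then $\sum_lk_l=k$. Moreover, for every mean-square convergent series $V=v_0+\sum_lv_l\rho_l$,*

$$\oint_D\frac{E\{Ve^{zU+\langle\gamma,Z\rangle}\}}{\Phi(z)}\,dz=\sum_{l:\,k_l>0}\frac{k_lv_l}{\alpha_l}.\tag{6}$$

*Proof.* By independence, there is an entire function $\Phi_{-l}$ such that

$$\Phi(z)=\varphi_l(\alpha_lz+\gamma_l)\,\Phi_{-l}(z),\qquad E\{\rho_le^{zU+\langle\gamma,Z\rangle}\}=\varphi_l'(\alpha_lz+\gamma_l)\,\Phi_{-l}(z).$$

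For $V=\rho_l$, the integrand in (6) is therefore $(\varphi_l'/\varphi_l)(\alpha_lz+\gamma_l)$. If $\alpha_l\ne0$, its integral is $k_l/\alpha_l$ by the argument principle. If $\alpha_l=0$, the integrand is constant and $\varphi_l(\gamma_l)>0$, so both the integral and $k_l$ vanish. The integral also vanishes for constant $V$.

By independence again, every finite product of the factors $\varphi_l(\alpha_lz+\gamma_l)$ divides $\Phi$ as an entire function. Thus only finitely many $k_l$ are nonzero. By (5), the left side of (6) is continuous in $V$ for the mean-square norm, and (6) follows. Taking $V=U$, for which $v_l=\alpha_l$, gives $k=\oint_D\Phi'/\Phi=\sum_lk_l$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $\gamma=0$ and $V=\langle h,Z\rangle$, for arbitrary $h\in\mathcal H$. Dividing by $k$ and taking real parts gives the formula for $g$. The formula for $\ell$ follows from $\operatorname{Cov}(U,Z)=\sum_l\lambda_l\alpha_l\xi_l$ and orthonormality. ∎

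### A.2 | Proof of Theorem 2

Let $m$ be isolated, with zero $\zeta_0$, and let $\alpha_m\ne0$. The point $\zeta_0/\alpha_m$ is a zero of $\varphi_m(\alpha_m\,\cdot)$. By isolation, it is not a zero of $\varphi_l(\alpha_l\,\cdot)$ for any $l\ne m$ with $\theta_l\in\mathbb R\theta_m$.

For any other $l$, it is such a zero only if $\alpha_l\zeta_0/\alpha_m=\zeta'$ for some zero $\zeta'$ of $\varphi_l$. This forces $a$ to be orthogonal to the nonzero vector $\theta_l-\operatorname{Re}(\zeta'/\zeta_0)\theta_m$. Only countably many hyperplanes are excluded in this way. We may therefore fix one $a$ such that, in both models, every non-Gaussian component has a pure disc.

The data determine $F_a$ and $G_a(z)=E(Ze^{zU})$, because $E(We^{zU}\mid T=t)=E\{Y(t)e^{zU}\}$ for almost every $t$. They therefore determine $\mu=G_a(0)$ and the set $\mathcal G$ of all vectors $g$ in (3) as $D$ varies.

Put $v_m=\xi_m/\alpha_m$ for each non-Gaussian component. By Theorem 1, $\mathcal G$ consists of finite convex combinations of the $v_m$, and it contains each $v_m$. Since the $v_m$ are linearly independent, they are exactly the extreme points of the convex hull of $\mathcal G$. This determines the non-Gaussian $\xi_m$ up to order and signs.

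For real $z$, independence and orthogonality give

$$\frac{\langle G_a(z)/F_a(z)-\mu,\;v_m\rangle}{\|v_m\|^2}=\frac{d}{dz}\log\varphi_m(\alpha_mz).$$

This determines the distribution of $\alpha_m\rho_m$, and hence that of $\rho_m\xi_m=\alpha_m\rho_mv_m$. If there are no Gaussian scores, independence then determines the distribution of $Z$. ∎

### A.3 | Proof of Theorem 3

(a) Let $\phi\ne0$ be the residual of $\psi_m$ after projection onto the functional parts of the non-Gaussian components. It is continuous, and hence bounded. Take $\eta>0$ with $\eta\|\phi\|_\infty<\sigma$, and let $V$ be an independent standard Gaussian variable. Replace $Z$ by $Z'=Z+\eta V(\phi,0)$, and use a conditionally Gaussian error with variance $\sigma^2-\eta^2\phi(T)^2$. The distribution of $(X,T,W)$ is unchanged.

The Gaussian part of $Z'$ is orthogonal to the non-Gaussian $\xi_l$ and independent of their scores. So $Z'$ satisfies (A) and has the same non-Gaussian components. Its covariance operator maps $\xi_m$ to $\lambda_m\xi_m+\eta^2\|\phi\|^2(\phi,0)$. This is not a multiple of $\xi_m$, because $\theta_m\ne0$.

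(b) Let $S_1,S_2$ be independent fair signs, and put $X=S_1+S_2$. Let $\phi_1,\phi_2$ be smooth functions of unit norm with disjoint supports. Consider

$$Y=S_1(3\phi_1+2\phi_2)+S_2(-\phi_1+\phi_2),\qquad Y'=S_1(3\phi_1+\phi_2)+S_2(-\phi_1+2\phi_2).$$

In each model the two hybrid directions are orthogonal, since $-3+2+1=0$. The eigenvalues are $(14,3)$ and $(11,6)$, and the directions differ. Off the support of $\phi_2$, the two curves agree. On it, they differ by exchanging $S_1$ and $S_2$, which leaves $X$ unchanged. The data therefore have the same distribution.

(c) Let $X$ be a fair sign and let $\vartheta$ be an independent uniform angle. For $j=1,2$, put

$$Y_j(t)=\sqrt2X\cos2\pi t+\sqrt6\cos(2\pi jt+\vartheta).$$

The distribution of $(X,Y_j(t))$ does not depend on $j$. Consider the invariant plane spanned by $(\sqrt2\cos2\pi t,0)$ and $(0,1)$. There the covariance matrix is $\left(\begin{smallmatrix}5/2&1\\1&1\end{smallmatrix}\right)$ for $j=1$ and $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ for $j=2$. All nonzero eigenvalues outside this plane equal $3/2$. The first eigenvalue is thus $3$ or $2$, with eigenvector proportional to $(2,1)$ or $(1,1)$, respectively. ∎

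### A.4 | Proof of Theorem 4

Constants in this proof depend only on the constants that define $\mathcal P$.

*Step 1: a finite collection that contains pure pairs.* By (5), the functions $F_a$, over all models and all $\|a\|\le1$, are locally uniformly bounded. They all satisfy $F_a(0)=1$.

We claim that there is $\tau>0$ with the following property: for each such function and each $|\zeta|\le R$, there is $r\in[\delta/2,\delta]$ with $|F_a|\ge3\tau$ on $|z-\zeta|=r$. Otherwise, take a sequence of counterexamples with $\tau\to0$. By Montel's theorem, a subsequence converges locally uniformly to an entire function equal to one at the origin, and we may assume that the centers converge. The limit has no zeros on some circle about the limiting center with radius in $[\delta/2,\delta]$. This is a contradiction.

For the $a$ and $\zeta$ of R5, the resulting disc is pure for $m$. Now $F_a(\zeta+re^{iv})$ is uniformly Lipschitz in $(a,\zeta,r)$. Let $\mathcal D$ be a sufficiently fine finite net of these parameters. Along the segment from $(a,\zeta,r)$ to the nearest net point, $|F_a|\ge2\tau$ on the circle. No factor $\varphi_l(\alpha_lz)$ vanishes there, so each $k_l$ is constant along the segment by the argument principle.

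Thus, for every model and every $m\le M$, $\mathcal D$ contains a pair that is pure for $m$ and has $|F_a|\ge2\tau$ on $\partial D$. All discs in $\mathcal D$ lie in $|z|\le R+1$.

*Step 2: uniform error bounds.* Let $|\chi(X)|\le Ce^{C\|X\|}$. By R2, (5) and the Cauchy–Schwarz inequality, $E\{W^2|\chi(X)|^2\mid T\}\le C$. For $h=(h_y,h_x)$, we have $\langle Z^{[d]},h\rangle=W(\Pi_dh_y)(T)/f(T)+X^Th_x$. Therefore

$$E\{\chi Z^{[d]}\}=\Pi_dE(\chi Z),\qquad E|\chi\langle Z^{[d]},h\rangle|^2\le C\|h\|^2,\qquad E\|\chi Z^{[d]}\|^2\le Cd.\tag{7}$$

The last bound follows by summing the second over an orthonormal basis of the range of $\Pi_d$.

For $s\in\mathbb C^p$, let $F(s)=Ee^{s^TX}$ and $G(s)=E(Ze^{s^TX})$. Let $H(s)\in\mathbb C^p$ have coordinates $\langle\operatorname{Cov}(X_r,Z),\Pi_nG(s)\rangle$, with the inner product extended bilinearly. Define

$$\hat F(s)=\frac1n\sum_ie^{s^TX_i},\qquad\hat G^{[d]}(s)=\frac1n\sum_iZ_i^{[d]}e^{s^TX_i},$$

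$$\hat H(s)=\frac1{n(n-1)}\sum_{i\ne j}(X_i-\bar X)\langle Z_i^{[n]},Z_j^{[n]}\rangle e^{s^TX_j}.$$

Let $\Delta_F$, $\Delta_d$ and $\Delta_H$ be the suprema of $|\hat F-F|$, $\|\hat G^{[d]}-\Pi_dG\|$ and $\|\hat H-H\|$ over $\max_r|s_r|\le R+1$. We claim that

$$E\Delta_F^2\le C/n,\qquad E\Delta_d^2\le Cd/n,\qquad E\min(1,\Delta_H^2)\le C/n.\tag{8}$$

By Cauchy's formula, the squared supremum of a holomorphic function on this polydisc is at most $C$ times its mean square on the torus $|s_1|=\dots=|s_p|=R+2$. Pointwise variance bounds therefore suffice. The first two claims follow from (5) and (7).

For the third, write $\hat H=\hat H_1-(\bar X-\mu_x)\hat H_0$. Here $\hat H_1$ and $\hat H_0$ have $X_i-\mu_x$ and $1$, respectively, in place of $X_i-\bar X$, and $E\hat H_1=H$. Each of their coordinates is a U-statistic with kernel $\langle A_i,A_j'\rangle$, where $A$ and $A'$ have the form $\chi Z^{[n]}$. By Hoeffding's decomposition and (7), its variance is at most

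$$\frac Cn\Big\{E|\langle A,EA'\rangle|^2+E|\langle EA,A'\rangle|^2\Big\}+\frac C{n^2}E|\langle A_1,A_2'\rangle|^2\le\frac Cn+\frac{C}{n^2}E\|A'\|^2\le\frac Cn.$$

Also, $E\hat H_0$ is bounded and $E\|\bar X-\mu_x\|^2\le C/n$. Since $\min(1,xy)\le x+y$ for $x,y\ge0$, the third claim follows.

Let $\mathcal E=\{\Delta_F+\Delta_{d_0}+\Delta_H\le\eta\}$, where the constants $d_0$ and $\eta\le\min(1,\tau/2)$ are chosen below. By (8), $P(\mathcal E^c)\le C/n$.

*Step 3: retained pairs.* Work on $\mathcal E$. The pure pairs of Step 1 are retained. Every retained pair has $|F_a|\ge\tau/2$ on $\partial D$, and $\hat k=k$ by Rouché's theorem. Bounding the contour integrals $k=\oint_DF_a'/F_a$ and $g=k^{-1}\oint_DG(za)/F_a(z)\,dz$ gives

$$k\le k_*,\qquad\|g\|\le k_*,$$

for a constant $k_*$ that does not depend on $d_0$ or $\eta$.

The statistics $\hat g^{[d]}$ and $\hat\ell$ are the real parts of the same integral with $\hat F_a$ in the denominator and $\hat G^{[d]}(za)$ or $a^T\hat H(za)$ in the numerator. Hence, with $c_a=\operatorname{Cov}(U,Z)$,

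$$\|\hat g^{[d]}-\Pi_dg\|\le C(\Delta_F+\Delta_d),\qquad|\hat\ell-\langle c_a,\Pi_ng\rangle|\le C(\Delta_F+\Delta_H).\tag{9}$$

By R4 and Taylor's theorem, $\|c_a-\Pi_dc_a\|\le Cd^{-\beta}$ and $\|\xi_m-\Pi_d\xi_m\|\le Cd^{-\beta}$ for $m\le M$. Moreover,

$$\ell-\langle c_a,\Pi_ng\rangle=\langle c_a-\Pi_nc_a,\;g-\Pi_ng\rangle.\tag{10}$$

This is $O(n^{-\beta})$ for every retained pair. It is $O(n^{-2\beta})$ if the pair is pure for some $m\le M$.

*Step 4: the selection is correct.* Take $\tau_0=1/(2k_*)$. Suppose, inductively, that the pair selected at each stage $j<m$ is pure for $j$. Then $g_j=\xi_j/\alpha_j'$ with $1\le1/|\alpha_j'|\le k_*$. By (9), every retained pair satisfies

$$|\langle\hat g^{[d_0]},\hat g_j^{[d_0]}\rangle-\langle g,g_j\rangle|\le C(\eta+d_0^{-\beta}).$$

Choose $d_0$ large and $\eta$ small, so that this bound is less than $\tau_0$. By (3), $\langle g,g_j\rangle=0$ if $\pi_j=0$. Otherwise $|\langle g,g_j\rangle|=\pi_j/|\alpha_j\alpha_j'|\ge1/k_*$. A retained pair therefore passes the test at stage $m$ exactly when $\pi_1=\dots=\pi_{m-1}=0$.

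Among these pairs, those pure for $m$ have $\ell=\lambda_m$, and there is at least one. All others have $\ell\le\lambda_m-\delta/k_*$, by (3) and R3. By (9) and (10), $|\hat\ell-\ell|<\delta/(2k_*)$ once $\eta$ is small and $n$ exceeds a constant $n_0$. The selected pair is thus pure for $m$, which completes the induction.

*Step 5: risk bounds.* On $\mathcal E$, for $n\ge n_0$,

$$\|\hat g_m^{[d_n]}-g_m\|\le C(\Delta_F+\Delta_{d_n}+d_n^{-\beta}),\qquad|\hat\lambda_m-\lambda_m|\le C(\Delta_F+\Delta_H+n^{-2\beta}).$$

Since $\|g_m\|\ge1$, normalization at most doubles the first error. Both losses are bounded, so $\mathcal E^c$ contributes $O(1/n)$, and the cases $n<n_0$ are absorbed into $C$. The stated bounds now follow from (8).

Finally, consider the weaker independence assumption. The variable $U'=\sum_{l>L}\alpha_l\rho_l$ has variance at most $\lambda_{L+1}\le B/L$. By Lemma 1, for large $L$, neither $Ee^{zU'}$ nor any $\varphi_l$ with $l>L$ vanishes on $|z|\le R+1$. For $l>L$, $\gamma=0$ and $V=\rho_l$, the integrand in (6) is $E(\rho_le^{zU'})/Ee^{zU'}$. It is holomorphic there and integrates to zero. So Theorem 1 remains valid for the discs used above. Bound (5) holds by assumption, and the rest of the proof is unchanged. ∎

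### A.5 | Proof of Proposition 1

We first show that $\varphi_m$ has a zero $\zeta_0$ with $|\zeta_0|\le R_0$, where $R_0$ depends only on $B,q,\delta_0$. Otherwise, there is a sequence of such functions, bounded by $e^{B^2|z|^2/2}$, with no zeros in discs whose radii tend to infinity. By the theorems of Montel and Hurwitz, a subsequence converges to a zero-free entire function. By (H1), its logarithm has degree at most two. Cumulants converge along the subsequence, which contradicts the assumption. Lemma 1 also gives $|\zeta_0|\ge c_BB^{-1/2}$.

Put $R=2R_0/\delta_0$. Since $\lambda_l\le B/l$, Lemma 1 gives an $L$ such that $\varphi_l$ has no zero in $|z|\le R+1$ for $l>L$. By Jensen's formula, the total number of zeros of $\varphi_1,\dots,\varphi_L$ in that disc is bounded by a constant.

Draw $a$ uniformly from the spherical cap $a^T\theta_m\ge\|\theta_m\|/2$, and put $\zeta=\zeta_0/\alpha_m$. Then $|\zeta|\le R$. Suppose that $\varphi_l(\alpha_lz)=0$ for some $l\ne m$ and $|z-\zeta|\le\delta\le1$. Then $\theta_l\ne0$, and $\zeta'=\alpha_lz$ is one of the zeros just counted. Multiply $|\zeta'-\alpha_l\zeta|\le\delta\|\theta_l\|$ by $|\alpha_m/\zeta_0|$ and take real parts. This gives

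$$|a^T(\theta_l-\kappa\theta_m)|\le\delta\|\theta_l\|/|\zeta_0|,\qquad\kappa=\operatorname{Re}(\zeta'/\zeta_0).$$

Since $\|\theta_l-\kappa\theta_m\|\ge\delta_1\|\theta_l\|$, this event has probability at most $C\delta/\delta_1$ for each pair $(l,\zeta')$. For small $\delta$, a union bound leaves a value of $a$ for which R5 holds. ∎

### A.6 | Proof of Theorem 5

Let $Z=\rho\xi_\sigma$, where $\rho$ is a fair sign and

$$\xi_\sigma=2^{-1/2}(\phi_\sigma,e_1),\qquad\phi_\sigma(t)=\kappa\Big\{1+\eta d^{-\beta}\sum_{j=1}^d\sigma_jb(dt-j+1)\Big\},\qquad\sigma\in\{-1,1\}^d.$$

Here $b\ne0$ is smooth, is supported in $(0,1)$, and has integral zero. The constant $\kappa$ makes $\|\phi_\sigma\|=1$ and does not depend on $\sigma$. For small $\eta$, these models lie in $\mathcal P$, with $a=e_1$ and $\zeta=i\pi/\sqrt2$.

Changing one sign changes $\xi_\sigma$ on one cell only, by a squared distance of order $\eta^2d^{-2\beta-1}$. The Kullback–Leibler divergence between the two samples is $nN/2$ times this squared distance. With $d=\lceil(nN)^{1/(2\beta+1)}\rceil$ and small $\eta$, it is at most one. Assouad's lemma [23, Theorem 2.12] then bounds the maximal expected number of misidentified signs below by a constant times $d$. The risk for the loss $\|\hat\xi-\xi_\sigma\|^2$ is therefore at least $cd^{-2\beta}$.

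To handle the sign ambiguity, note that every $\xi_\sigma$ is within $1/4$ of $\xi_0=2^{-1/2}(1,e_1)$. Project any estimator onto the unit ball, and orient it to have nonnegative inner product with $\xi_0$. If its sign-free error is at most $1/2$, this orientation is the better one. Otherwise its signed squared error is at most $16$ times the sign-free one. The first bound follows.

For the eigenvalue, take $Z=\rho\xi_0$ with $P(\rho=\pm1)=q/2$ and $P(\rho=0)=1-q$, where $q\in[0.9,0.95]$. Then $\lambda_1=q$, and $1-q+q\cosh(z/\sqrt2)$ has a zero of modulus less than $3$. Two values of $q$ at distance $0.05n^{-1/2}$ give samples with bounded divergence, even if $Z$ is observed exactly. The two-point method [23, Theorem 2.2] gives the bound $c/n$. ∎

### A.7 | Proof of Theorem 6

(a) Let $l\ne m$ be non-Gaussian components, and let $\zeta_0$ and $\zeta'$ be zeros of $\varphi_m$ and $\varphi_l$. Neither is real, so V2 gives $(\operatorname{Im}\zeta_0)\theta_l-(\operatorname{Im}\zeta')\theta_m\ne0$. Exclude the countably many hyperplanes orthogonal to these vectors or to a non-Gaussian loading. For every remaining $a$, zeros of different factors $\varphi_m(\alpha_m\,\cdot)$ have different imaginary parts. By Lemma 2, the zeros of $F_a$ are exactly the zeros of these factors. Together with Lemma 1, this proves the first assertion.

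Write $\gamma_l(t)=\langle\gamma_t,\xi_l\rangle$. The zeros of $\varphi_l\{\alpha_lz+\gamma_l(t)\}$ are those of $\varphi_l(\alpha_lz)$, translated by the real number $-\gamma_l(t)/\alpha_l$. Hence $\Phi_t$ has a zero on the stated line, and only component $m$ contributes zeros there. Lemma 2, with $V=Y(t)$ and a small disc about $z_0$, gives (4).

Lemma 2 with $\gamma=0$ and $V=X_r$ similarly gives $\theta_m/\alpha_m$. Thus the data determine $\xi_m/\alpha_m$. When two models are compared, $a$ can be chosen to suit both.

(b) Group the zeros of $F_a$ according to the vector $\xi_m/\alpha_m$ that they produce. These vectors are distinct by V2. The grouping therefore determines the zeros of each $\varphi_m(\alpha_m\,\cdot)$, with multiplicities. Since $\rho_m$ is bounded and centered, (H2) determines this function. Hence the distribution of $Z-\mu$ is identified. So is $\mu_x=EX$.

It remains to identify $\mu_y$. For fixed $y$, we have $|\varphi_m(x+iy)|/\varphi_m(x)\to1$ as $x\to\pm\infty$, because the exponentially tilted distribution concentrates at an endpoint of the support. Each horizontal line thus contains only finitely many zeros of $\varphi_m$. Comparing the zeros of $\Phi_t$ and $F_a$ on a line belonging to $m$ then determines the translation $\gamma_m(t)/\alpha_m$.

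The joint distribution of $Y(t)-\mu_y(t)$ and $Q_t=\langle\gamma_t,Z-\mu\rangle$ is now known. Finally,

$$\mu_y(t)=\frac{\Gamma_t(0)}{\Phi_t(0)}-\frac{E[\{Y(t)-\mu_y(t)\}e^{Q_t}]}{Ee^{Q_t}}.\qquad∎$$

### A.8 | Proof of Theorem 7

Constants may now depend on the model. Put $\zeta_t=\zeta-\gamma_m(t)/\alpha_m$ and $b=\psi_m/\alpha_m$. Take $R$ larger than $1+|\zeta|$, $1+\sup_t|\zeta_t|$, $\|b\|_\infty$ and $1/|\alpha_m|$.

Any zero of $\varphi_l\{\alpha_lz+\gamma_l(t)\}$ in $|z|\le2R+1$ comes from a zero $\zeta'$ of $\varphi_l$ with $|\zeta'|\le2R+1+\sup_t\|\gamma_t\|$. By Lemma 1 and summability of the $\lambda_l$, there are finitely many such pairs $(l,\zeta')$. For $l\ne m$, their heights $\operatorname{Im}\zeta'/\alpha_l$ differ from $\operatorname{Im}\zeta$. Take $\delta<1$ smaller than half of every such difference.

Work on the event $|\hat\zeta-\zeta|\le\delta/4$, whose probability tends to one. For every $t$, the window $\hat\Omega$ then contains the disc of radius $\delta/2$ about $\zeta_t$. All zeros of $\Phi_t$ in the window belong to component $m$.

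Choose $r\le\delta/4$ such that $\varphi_m(\alpha_mz)\ne0$ on $|z-\zeta|=r$. Then $\Phi_t\ne0$ on $|z-\zeta_t|=r$ for every $t$. By continuity and compactness, $|\Phi_t|\ge6\tau$ on these circles for some $\tau>0$. For each $t$, some rational disc in the window therefore contains $\zeta_t$ and has $|\Phi_t|\ge5\tau$ on its boundary. Let

$$\Delta(t)=\sup_{|z|\le2R+1}\big\{|\hat\Phi_t(z)-\Phi_t(z)|+|\hat\Gamma_t(z)-\Gamma_t(z)|\big\}.$$

Suppose that $\Delta(t)\le\tau$. The disc just found then contains a zero of $\hat\Phi_t$, by Rouché's theorem, and has $|\hat\Phi_t|\ge4\tau$ on its boundary. The selected disc thus has $|\hat\Phi_t|\ge2\tau$ and $|\Phi_t|\ge\tau$ on its boundary. The two functions have equally many zeros inside it, and Lemma 2 gives

$$|\hat b(t)-b(t)|\le C\Delta(t).\tag{11}$$

If $\Delta(t)>\tau$, then (11) holds because of the truncation.

By (5) and Hölder's inequality, the map $(\gamma,V)\mapsto E\{Ve^{zU+\langle\gamma,Z\rangle}\}$ has derivatives of every order that are bounded on bounded sets. So $\Phi_t(z)$ and $\Gamma_t(z)$ are $\beta$-Hölder in $t$, uniformly for bounded $z$. The biases of their estimators are therefore $O(d_n^{-\beta})$.

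Let $I$ be the cell containing $t$, so that $|\Pi_{d_n}(s,t)|\le Cd_n1\{s\in I\}$. Two applications of the Cauchy–Schwarz inequality bound each variance by

$$\frac{Cd_n^2}{n}\Big\{E\sum_{T_j\in I}N^2(1+W_j^4)\Big\}^{1/2}\Big\{E\sum_{T_j\in I}e^{C|U|}\Big\}^{1/2}\le\frac{Cd_n}n,$$

where the second factor is controlled by V1 and (5). Cauchy's formula, used as in (8), yields $E\Delta(t)^2\le C(d_n^{-2\beta}+d_n/n)$ uniformly in $t$. Integrating the square of (11) gives $\|\hat b-b\|^2=O_p(n^{-2\beta/(2\beta+1)})$.

The same argument with $\gamma=0$ and no smoothing gives $\|\hat b_x-\theta_m/\alpha_m\|^2=O_p(n^{-1})$. Since $\|\xi_m/\alpha_m\|\ge1$, normalization at most doubles the error. ∎
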